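\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nil}{\langle\rangle}
\newcommand{\goal}{\mathsf{goal}}
\newcommand{\start}{\mathsf{start}}

\begin{document}

\title[Dimension-Free Symbolic Models]{Dimension-Free Symbolic Models\\
for the Robust Control of\\ Convex Cyber-Physical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Symbolic models reduce the design of robust cyber-physical systems (CPS) to
finite games, but grid-based models grow exponentially with the dimension of
the plant. We show that this growth is avoidable for \emph{convex} CPS: a
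finite automaton with observed faults, coupled to a plant that has affine
dynamics and convex costs on finitely many convex regions with bounded states
and costs. We construct symbolic models whose size does not depend on the
number of continuous states and inputs. Up to a prescribed precision, they are
complete for \emph{separated} controllers, whose discrete decisions do not
depend on the continuous noise. When the model neglects the noise, separation
is no restriction. The models are approximately sound for contractive plants
with Lipschitz costs, and exactly sound without any stability assumption if a
noise margin is reserved. For contractive polyhedral systems, approximate
synthesis of separated controllers for input-output dynamical stability and a
parity specification takes polynomial time, once the relative precision, the
contraction rate and the numbers of fault symbols and priorities are fixed.
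The dependence on the precision is doubly exponential, and we prove
unconditionally that no algorithm polynomial in the input length avoids this.
If the discrete decisions may depend on the noise, the problem is EXPTIME-hard
at fixed precision, and models that are refined step by step can require
exponentially many states.
\end{abstract}
\maketitle

\section{Introduction}

A cyber-physical system (CPS) is exposed to two kinds of disturbances:
discrete faults, such as lost packets, and continuous noise. A robust design
keeps the effect of both in proportion to their size and lets it fade once
they stop. Rungger and Tabuada~\cite{RT13} formalized this requirement as
\emph{input-output dynamical stability} and showed how to enforce it on a
finite symbolic model. Their contractive alternating simulation relations
allow the model to omit the noise. They proposed these relations to reduce
the complexity of symbolic models, and observed that they lead to a
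\emph{separation of concerns}: the discrete logic deals with the faults, and a
continuous loop deals with the noise.

The models in~\cite{RT13} are nevertheless grids. A grid of precision $\eps$
on a cube of side $\Delta$ in $\R^n$ has about $(\Delta/\eps)^n$ points,
whether or not the noise is modeled. This leaves open what separation really
saves. In this paper we show that, for plants with affine dynamics and convex
costs, it saves the entire exponential dependence on the dimension.

A state of our model does not approximate a state of the plant. It records the
discrete decisions and cost bounds to which the controller has committed for
the next $L$ steps, for every sequence of faults. We only require that some
state of the plant can honor this commitment. Such a model has spurious
behaviors, because consecutive commitments may be honored by states that are
far apart. We repair them by running $L$ staggered solutions side by side and
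applying the average of their inputs. In every step one solution expires and
another one starts, which displaces the average by at most $\Delta/L$, in any
dimension. A contractive plant absorbs this displacement as it absorbs noise.
The solutions can be averaged because they agree on all discrete decisions,
and this is where separation is needed.

The results concern the convex CPS of Definition~\ref{d:cps}, with $\#Q$ cyber
states, $\#C$ discrete controls, $\#D$ observed fault symbols and range
$\Delta$. They are as follows.
\begin{enumerate}
\item For every $L$ there is a symbolic model with at most
\[
\#Q\,(L\,\#C)^{1+\#D+\dots+(\#D)^{L-1}}
\]
states. It reproduces every separated controller that respects the
constraints, up to $\Delta/L$ in cost (Theorem~\ref{t:complete}). If the
system is $\beta$-contractive, the controllers of the model refine with error
$\Delta/((1-\beta)L)$, plus a fading term for noise that was not modeled
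(Theorem~\ref{t:sound}). Without contraction they refine exactly, at the price
of a noise margin $\Delta/(L-1)$ (Theorem~\ref{t:exact}).
\item For contractive polyhedral systems, an algorithm either finds a robust
controller that meets a parity specification and misses the desired offset by
at most $\eps$, or proves that no separated controller meets both within the
constraints. If the noise is not modeled, the negative answer covers all
controllers. The time is polynomial when $\Delta/((1-\beta)\eps)$, $\#D$ and
the number of priorities are fixed (Theorem~\ref{t:main}).
\item In bounds of this kind, the doubly exponential dependence on $1/\eps$ is
necessary, both for models that are refined step by step and for arbitrary
algorithms (Theorem~\ref{t:precision}).
\item Without separation, the problem is EXPTIME-hard at fixed precision, and
models that are refined step by step may need $2^{n/12}$ states
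(Theorem~\ref{t:noise}). On the same instances the separated problem is
solvable in polynomial time.
\end{enumerate}
These are statements about complexity. The worst-case constants are too large
for direct computation, and we do not claim a practical tool.

\subsection{Related work}

The robustness notion and the contractive relations are taken
from~\cite{RT13}, which builds on~\cite{Gru02,TCRM14}. The standard symbolic
models~\cite{PGT08,PT09,RWR17} and the robustly complete abstractions of
Liu~\cite{Liu17} apply to general nonlinear plants, but are exponential in the
dimension. Delimpaltadakis and Gleizer~\cite{DG25} proved that such growth is
unavoidable for abstractions that approximate the state trajectories of an
autonomous system. Our models escape this bound because they retain only the
discrete signals and the cost.

Grids can be avoided in special situations. Models whose states are input
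sequences~\cite{LGG13,ZAG15} are independent of the state dimension. However,
they need a finite input set, and quantizing a continuous input is exponential
in its dimension. Nilsson and Ozay~\cite{NO17} exploit permutation symmetry.
We assume no symmetry, sparsity or monotonicity, and both dimensions are
arbitrary.

Using finite windows of discrete behavior as states is the idea of the
$l$-complete approximations of Moor and Raisch~\cite{MR99}; see~\cite{STR15}
for windows that look into the future. Our model is a branching version of
this construction. Such approximations are known to contain the behavior of
the plant. What we add is the converse direction, with a rate that is
independent of the dimension.

Convexity is also exploited by set iterations~\cite{RT17,ZZC21}, whose
polytopes may grow rapidly, and by the temporal logic planner of Kurtz and
Lin~\cite{KL23}. That planner scales polynomially with the dimension, but it
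has no adversary and its completeness guarantee is for co-safe formulas.
Convex programs over trees of disturbances are standard for finite
horizons~\cite{SM98,PAOO25}.

The averaging step has two close precursors. Lin, Liu, Wierman and
Andrew~\cite{LLWA12} average staggered finite-horizon solutions to obtain
competitive online algorithms. Fiacchini and Alamir~\cite{FA18} obtain
invariant sets from convex combinations of multi-step predecessors of a set to
which the system can return. Neither work treats games with discrete
decisions or the size of complete symbolic models. Our lower bounds start from
games on Boolean formulas in the style of Stockmeyer and Chandra~\cite{SC79}.

\section{Preliminaries}

We fix an arbitrary norm $|\cdot|$ on $\R^n$. The closed ball of radius $r$
around the origin is $\B(r)$, and $|w|_W$ is the distance from $w$ to a set
$W$. Sums of sets are Minkowski sums. A finite set $D$ has $\#D$ elements. Its
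finite words form the set $D^*$, those of length less than $k$ form $D^{<k}$,
and $\nil$ is the empty word. We use $\N=\{0,1,\dots\}$ and $0^0=1$.

The class $\mathcal K$ consists of the continuous, strictly increasing
functions on $\R_{\ge0}$ that vanish at zero. A function
$\mu:\R_{\ge0}\times\N\to\R_{\ge0}$ belongs to $\mathcal{KLD}$ if
$\mu(\cdot,t)\in\mathcal K$, if $\mu(r,\cdot)$ decreases strictly to zero for
$r>0$, and if $\mu(r,0)=r$ and $\mu(r,s+t)=\mu(\mu(r,s),t)$.

We rely on four classical facts.
\begin{itemize}
\item A system of rational linear inequalities can be solved, or shown to be
infeasible, in polynomial time~\cite{Sch86}.
\item A parity game of size $s$ with $P$ priorities can be solved, including a
positional winning strategy, in time $s^{O(P)}$~\cite{Zie98}.
\item Every language in EXPTIME is accepted by an alternating Turing machine
in polynomial space~\cite{CKS81}.
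\item Some language in EXPTIME cannot be decided in time $O(2^s)$ on inputs of
length $s$~\cite{HS65}.
\end{itemize}

\section{Robustness for Convex CPS}

We consider a finite automaton coupled to a discrete-time plant,
\begin{equation}\label{e:sys}
q_{t+1}=\delta(q_t,c_t,d_t),\qquad
x_{t+1}=f_{q_t,c_t,d_t}(x_t,u_t)+w_t,
\end{equation}
with a given initial state $(q_0,x_0)\in Q\times\R^n$. In each step the
controller picks a discrete control $c_t\in C$ and an input $u_t\in\R^m$.
Afterwards the environment picks a \emph{fault} $d_t\in D$ and a \emph{noise}
$w_t\in\R^n$. The sets $Q$, $C$ and $D$ are finite and nonempty. Faults are
weighed by an input cost $I:Q\to\R_{\ge0}$, and the deviation from the desired
behavior is measured by output costs
$O_{q,c}:\R^n\times\R^m\to\R_{\ge0}$. We write $O_t:=O_{q_t,c_t}(x_t,u_t)$.

\begin{definition}\label{d:cps}
A \emph{convex CPS} $S$ with \emph{range} $\Delta>0$ consists of these data, a
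convex set $X\subseteq\R^n$ of diameter at most $\Delta$, and convex
constraint sets $Z_{q,c}\subseteq X\times\R^m$, such that on $Z_{q,c}$
\begin{itemize}
\item the map $f_{q,c,d}$ is affine for every $d\in D$;
\item the cost $O_{q,c}$ is convex and at most $\Delta$.
\end{itemize}
It is \emph{$\beta$-contractive}, with $0\le\beta<1$, if for all $q,c,d$, all
$x,y\in\R^n$ and all $u\in\R^m$
\begin{equation}\label{e:lip}
\begin{aligned}
|f_{q,c,d}(x,u)-f_{q,c,d}(y,u)|&\le\beta|x-y|,\\
|O_{q,c}(x,u)-O_{q,c}(y,u)|&\le|x-y|.
\end{aligned}
\end{equation}
\end{definition}

The basic example is a switched linear plant with convex constraints. The
design problem itself is not convex, since the controller makes discrete
choices. For instance, $c$ may name a piece of a piecewise affine map, a guard
of the automaton, or a convex cell in a workspace with obstacles. The set
$Z_{q,c}$ then requires the state to lie in the named region, and a temporal
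specification on regions becomes a specification on the sequence $(c_t)$. Note
that the number of regions enters through $\#C$.

\begin{definition}
A \emph{strategy} for $S$ chooses $(c_t,u_t)$ as a function of
$(d_s,w_s)_{s<t}$. Its \emph{behaviors} are the resulting solutions
of~\eqref{e:sys}. Let $W\subseteq\R^n$ be compact with $0\in W$. A
\emph{$W$-behavior} is a behavior with $w_t\in W$ for all $t$. The strategy is
\begin{itemize}
\item \emph{$W$-admissible} if $(x_t,u_t)\in Z_{q_t,c_t}$ for all $t$ on all
$W$-behaviors;
\item \emph{$W$-separated} if, on $W$-behaviors, $c_t$ depends only on
$d_0,\dots,d_{t-1}$.
\end{itemize}
\end{definition}

Strategies include all causal state feedback controllers, with any amount of
memory. Separation restricts only the discrete control, so that $u_t$ may
still depend on the noise in any way. The set $W$ is the noise that the
designer chooses to model. The choice made in~\cite{RT13} is $W=\{0\}$, and
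\emph{every strategy is $\{0\}$-separated}.

Given $\gamma\in\mathcal K$ and $\mu\in\mathcal{KLD}$, the deviation that the
past faults excuse is
\[
b_t:=\max_{0\le s\le t}\mu(\gamma(I(q_s)),t-s).
\]
Practical input-output dynamical stability (pIODS) with offset $\rho\ge0$ is
the inequality $O_t\le b_t+\rho$ for all $t$; see \cite[Definition~3]{RT13}.
To account for arbitrary noise, we will establish inequalities of the form
\begin{equation}\label{e:iods}
O_t\le b_t+\rho+E_t,\qquad E_t:=\sum_{s<t}\beta^{t-1-s}|w_s|_W .
\end{equation}
The next lemma, proved in the appendix, shows that this is again pIODS.

\begin{lemma}\label{l:iods}
There are $\gamma^*\in\mathcal K$ and $\mu^*\in\mathcal{KLD}$, depending only
on $\gamma$, $\mu$ and $\beta$, such that~\eqref{e:iods} implies
\[
O_t\le\max_{0\le s\le t}\mu^*\big(\gamma^*(\max\{I(q_s),|w_s|\}),t-s\big)+\rho .
\]
\end{lemma}

\section{Dimension-Free Symbolic Models}\label{s:model}

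This section addresses the following question:
\begin{center}
\emph{How much of a convex CPS does a finite model need to remember?}
\end{center}
Throughout, we fix a convex CPS $S$, a compact set $W$ containing $0$ and an
integer $L\ge1$. We put
\[
\kappa:=\Delta/L,\qquad \Lambda:=\{\kappa,2\kappa,\dots,L\kappa\},\qquad
\nu_L:=\sum_{k=0}^{L-1}(\#D)^k .
\]

\subsection{The symbolic model}

A \emph{plan of depth $k$} is a map $\tau:D^{<k}\to C\times\Lambda$. It
prescribes a discrete control and a cost bound after every fault word of
length less than $k$. For $k\ge1$ its \emph{root} is $\tau(\nil)$. We write
$\tau|_j$ for the restriction to depth $j\le k$, and $\tau/d$ for the plan
$v\mapsto\tau(dv)$ of depth $k-1$.

The set $F(q,\tau)$ of states that can honor $\tau$ is defined by recursion on
the depth. At depth zero, $F(q,\tau):=X$. If $\tau$ has root $(c,\ell)$, then
$x\in F(q,\tau)$ if and only if there is an input $u$ with
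\begin{equation}\label{e:F}
\begin{gathered}
(x,u)\in Z_{q,c},\qquad O_{q,c}(x,u)\le\ell,\\
f_{q,c,d}(x,u)+W\subseteq F(\delta(q,c,d),\tau/d)\quad\text{for all }d\in D.
\end{gathered}
\end{equation}
By induction on the depth, $F(q,\tau)$ is a convex subset of $X$. By induction
on $j$, we have $F(q,\tau)\subseteq F(q,\tau|_j)$.

\begin{definition}
The \emph{symbolic model} $\hat S(L,W)$ is the following finite system.
\begin{enumerate}
\item Its states are the pairs $(q,\tau)$ where $\tau$ has depth $L$ and
$F(q,\tau)\ne\varnothing$. A state is initial if $q=q_0$ and
$x_0\in F(q,\tau)$.
\item Let $\tau$ have root $(c,\ell)$. A control at $(q,\tau)$ is a plan
$\tau^+$ of depth $L+1$ with $\tau^+|_L=\tau$, such that
$(\delta(q,c,d),\tau^+/d)$ is a state for every $d\in D$.
\item Under the control $\tau^+$ and the fault $d$, the successor is
$(\delta(q,c,d),\tau^+/d)$.
\end{enumerate}
A \emph{strategy} for $\hat S(L,W)$ picks an initial state and, after every
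fault word, a control at the state reached. Along a fault sequence we denote
the state at time $t$ by $(\hat q_t,\tau_t)$ and the root of $\tau_t$ by
$(\hat c_t,\ell_t)$.
\end{definition}

Some states may have no control, and a strategy has to avoid them. Counting
plans shows that the model has at most
\begin{equation}\label{e:size}
\#Q\,(L\,\#C)^{\nu_L}
\end{equation}
states, and at most $(L\,\#C)^{(\#D)^L}$ controls at each of them. Neither
bound involves $n$, $m$ or $W$. Without faults, that is for $\#D=1$, the
bound~\eqref{e:size} is $\#Q\,(L\,\#C)^L$.

\subsection{Completeness}

\begin{theorem}\label{t:complete}
For every $W$-admissible and $W$-separated strategy for $S$, there is a
strategy for $\hat S(L,W)$ with the following property. For each fault
sequence and each $t$, all $W$-behaviors with these faults satisfy
$(q_t,c_t)=(\hat q_t,\hat c_t)$, and
\[
\ell_t\le\kappa+\sup O_t,
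\]
where the supremum is taken over those $W$-behaviors.
\end{theorem}

\begin{proof}
Let $v\in D^*$ have length $t$, and consider the $W$-behaviors whose faults
begin with $v$. By separation they share the values $q^v:=q_t$ and $c^v:=c_t$.
Let $X^v$ be the nonempty set of their states $x_t$. By admissibility,
$X^v\subseteq X$ and $\sup O_t\in[0,\Delta]$. Let $\ell^v$ be the least element
of $\Lambda$ with $\ell^v\ge\sup O_t$, so that $\ell^v\le\kappa+\sup O_t$.
Define plans of depth $k$ by $\tau^v_k(v'):=(c^{vv'},\ell^{vv'})$. Then
$\tau^v_k/d=\tau^{vd}_{k-1}$.

We claim that $X^v\subseteq F(q^v,\tau^v_k)$ for all $v$ and $k$. This holds
for $k=0$. Let $k\ge1$ and $x\in X^v$. Pick one of the behaviors with $x_t=x$
and put $u:=u_t$. The first two conditions in~\eqref{e:F} hold. Since $u_t$
does not depend on $(d_t,w_t)$, we also have
\[
f_{q^v,c^v,d}(x,u)+W\subseteq X^{vd}\subseteq F(q^{vd},\tau^{vd}_{k-1})
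\]
for every $d$, by the induction hypothesis. This proves the claim.

It follows that every $(q^v,\tau^v_L)$ is a state, and that it is initial for
$v=\nil$. Moreover, $\tau^v_{L+1}$ is a control at this state, with successors
$(q^{vd},\tau^{vd}_L)$. These controls form the required strategy.
\end{proof}

\subsection{Averaging}

For the converse direction we have to relate symbolic states to states of the
plant. The sets $F(q,\tau)$ are not suitable, since a state that honors the
present plan may be far from every state that honors its extension. Instead,
we use the average
\[
K(q,\tau):=\frac1L\sum_{k=1}^{L}F(q,\tau|_k).
\]
It contains $F(q,\tau)$, because every summand does.

\begin{lemma}\label{l:avg}
Let $(q,\tau)$ be a state with root $(c,\ell)$, and let $\bar x\in K(q,\tau)$.
There is an input $\bar u$ with $(\bar x,\bar u)\in Z_{q,c}$ and
$O_{q,c}(\bar x,\bar u)\le\ell$ such that the following holds for every
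$d\in D$, every successor $(q',\tau')$ of $(q,\tau)$ under $d$, and every
$w\in W$:
\begin{enumerate}
\item $f_{q,c,d}(\bar x,\bar u)+w\in K(q',\tau')+\B(\kappa)$;
\item if $L\ge2$ and $w+\B(\Delta/(L-1))\subseteq W$, then
$f_{q,c,d}(\bar x,\bar u)+w\in K(q',\tau')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\bar x=\frac1L\sum_{k=1}^Lx^k$ with $x^k\in F(q,\tau|_k)$. Choose $u^k$
as in~\eqref{e:F} and put $\bar u:=\frac1L\sum_ku^k$. All the plans $\tau|_k$
have the same root. Hence all the pairs $(x^k,u^k)$ lie in $Z_{q,c}$ and have
cost at most $\ell$. By convexity, the same is true of $(\bar x,\bar u)$.

Put $y^k:=f_{q,c,d}(x^k,u^k)$. Since the map is affine on $Z_{q,c}$, we have
$f_{q,c,d}(\bar x,\bar u)=\frac1L\sum_ky^k$. A successor satisfies
$(\tau|_k)/d=\tau'|_{k-1}$, so that~\eqref{e:F} gives
\begin{equation}\label{e:shift}
y^k+W\subseteq F(q',\tau'|_{k-1}),\qquad k=1,\dots,L.
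\end{equation}
As $(q',\tau')$ is a state, we can pick $y\in F(q',\tau')$.
By~\eqref{e:shift}, for every $w'\in W$,
\[
\phi(w'):=\frac1L\Big(\sum_{k=2}^L(y^k+w')+y\Big)\in K(q',\tau').
\]
Furthermore,
\begin{equation}\label{e:jump}
f_{q,c,d}(\bar x,\bar u)+w-\phi(w)=\frac1L\,(y^1+w-y).
\end{equation}
Both $y^1+w$ and $y$ belong to $X$, so the right-hand side has norm at most
$\Delta/L$. This proves 1). For 2), put $\theta:=(y^1+w-y)/(L-1)$. Then
$w+\theta\in W$, and~\eqref{e:jump} shows that
$f_{q,c,d}(\bar x,\bar u)+w=\phi(w+\theta)$.
\end{proof}

\subsection{Refinement with contraction}

\begin{theorem}\label{t:sound}
Let $S$ be $\beta$-contractive. Every strategy for $\hat S(L,W)$ refines to a
strategy for $S$ with the following property. On every behavior, with
arbitrary noise, and for all $t$, we have $(q_t,c_t)=(\hat q_t,\hat c_t)$, and
there is a point $\bar x_t$ with
\[
(\bar x_t,u_t)\in Z_{q_t,c_t},\qquad |x_t-\bar x_t|\le e_t,\qquad
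O_t\le\ell_t+e_t,
\]
where $e_t:=\kappa/(1-\beta)+E_t$.
\end{theorem}

\begin{proof}
The refined strategy runs the symbolic strategy on the observed faults and
applies $c_t:=\hat c_t$, so that $q_t=\hat q_t$. It maintains a point
$\bar x_t\in K(q_t,\tau_t)$ with $|x_t-\bar x_t|\le e_t$. We start with
$\bar x_0:=x_0\in F(q_0,\tau_0)$.

At time $t$, let $u_t$ be the input that Lemma~\ref{l:avg} provides for
$\bar x_t$. Then $(\bar x_t,u_t)\in Z_{q_t,c_t}$, and~\eqref{e:lip} gives
$O_t\le\ell_t+e_t$. After $d_t$ and $w_t$ have occurred, let $\bar w$ be a
point of $W$ nearest to $w_t$. By the lemma there is
$\bar x_{t+1}\in K(q_{t+1},\tau_{t+1})$ within $\kappa$ of
$f_{q_t,c_t,d_t}(\bar x_t,u_t)+\bar w$. Hence
\begin{equation}\label{e:contract}
|x_{t+1}-\bar x_{t+1}|\le\kappa+\beta|x_t-\bar x_t|+|w_t|_W .
\end{equation}
The right-hand side is at most $\kappa+\beta e_t+|w_t|_W=e_{t+1}$.
\end{proof}

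\begin{remark}
For $e\ge\kappa$, relate $(q,\tau)$ to $(q,x)$ if $x\in K(q,\tau)+\B(e)$. At
such a pair, relate the inputs $(\tau^+,d)$ and $(c,u,d,w)$ if $\tau$ has root
$(c,\ell)$ and $O_{q,c}(x,u)\le\ell+e$. The step leading to~\eqref{e:contract}
shows that this is a $\kappa$-approximate $(\beta,1)$-contractive alternating
input-output simulation relation in the sense of \cite[Definition~7]{RT13},
with distance function $|w|_W$. The symbolic costs are $I(q)$ and $\ell$.
\end{remark}

\begin{example}
The error in Theorem~\ref{t:sound} can be attained. Let $Q$, $C$ and $D$ be
singletons, and take $f(x,u)=u$, $O=0$, $X=[0,1]$, $x_0=0$, $W=\{0\}$ and
$Z=\{(x,x+1/L)\mid x\in X\}$. Here $\beta=0$ and $\Delta=1$. A plan of depth
$k\le L$ is honored by the states in $[0,1-k/L]$. Thus $\hat S(L,W)$ has a
strategy, although $S$ has no admissible one. If $(\bar x_t,u_t)\in Z$ for all
$t$ and there is no noise, then $x_{t+1}=\bar x_t+1/L$, and hence
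$\sum_{t=1}^T(x_t-\bar x_t)\ge T/L-1$. Therefore every refinement has
$\sup_t|x_t-\bar x_t|\ge1/L=\kappa$.
\end{example}

\subsection{Refinement without contraction}

If the plant is not contractive, the displacement~\eqref{e:jump} can be passed
to the remaining $L-1$ solutions as additional noise.

\begin{theorem}\label{t:exact}
Let $S$ be any convex CPS and $L\ge2$. Let $W_0$ be a compact set containing
$0$ with $W_0+\B(\Delta/(L-1))\subseteq W$. Every strategy for $\hat S(L,W)$
refines to a $W_0$-admissible strategy for $S$ whose $W_0$-behaviors satisfy
$(q_t,c_t)=(\hat q_t,\hat c_t)$ and $O_t\le\ell_t$ for all $t$.
\end{theorem}

\begin{proof}
We have $x_0\in K(q_0,\tau_0)$. If $x_t\in K(q_t,\tau_t)$, apply $\hat c_t$ and
the input that Lemma~\ref{l:avg} provides for $x_t$. Then
$(x_t,u_t)\in Z_{q_t,c_t}$ and $O_t\le\ell_t$. By part 2) of the lemma,
$w_t\in W_0$ implies $x_{t+1}\in K(q_{t+1},\tau_{t+1})$. After a noise outside
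$W_0$ the strategy is arbitrary.
\end{proof}

Suppose that a specification on $(q_t,c_t,d_t)$ is enforced by an admissible
separated strategy against the noise $W=W_0+\B(r)$, where $r>0$. By
Theorem~\ref{t:complete}, it can be enforced on $\hat S(L,W)$ with
$L=1+\lceil\Delta/r\rceil$. By Theorem~\ref{t:exact}, every solution found
there is exactly correct against $W_0$. This is robust completeness in the
spirit of~\cite{Liu17}, restricted to separated strategies, with the size
bound~\eqref{e:size}. The plant may be unstable.

\begin{remark}
Nothing in this section requires finite dimension, provided that nearest
points in $W$ exist. If $W$ is $\{0\}$ or a closed ball, the proofs apply in
any normed space, where $X$ need not have a finite $\eps$-net at all.
\end{remark}

\section{Controller Design}

We now show that the model can be computed without representing any of the
sets $F$ or $K$ explicitly.

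A convex CPS is \emph{polyhedral} if $x_0$ is rational, the sets $X$ and
$Z_{q,c}$ are given by rational linear inequalities, and on $Z_{q,c}$ each
$f_{q,c,d}$ is given by a rational affine map and $O_{q,c}$ by a finite maximum
of rational affine functions. A \emph{design problem} consists of
\begin{itemize}
\item a $\beta$-contractive polyhedral CPS, together with rational $\beta$ and
$\Delta$;
\item a finite set $V$ of rational vectors whose convex hull $W$ contains $0$;
\item a deterministic parity automaton $\mathcal A$ with $P$ priorities that
reads $(q_t,c_t,d_t)$;
\item rational numbers $\rho\ge0$ and $\eps>0$;
\item functions $\gamma\in\mathcal K$ and $\mu\in\mathcal{KLD}$, given by the
finite table of those values $\mu(\gamma(I(q)),t)$ that exceed $\eps/2$. These
values are assumed to be rational.
\end{itemize}
We denote the length of these data by $\Sigma$.

\begin{theorem}\label{t:main}
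Let $L:=\lceil4\Delta/((1-\beta)\eps)\rceil$. There is an algorithm that, given
a design problem, runs in time
\[
\big(\Sigma\,(\#V)^L\,(2L\,\#C)^{\nu_{L+1}}\big)^{O(P)}
\]
and does one of the following.
\begin{enumerate}
\item It returns a finite-memory strategy for $\hat S(L,W)$ whose refinement
has the following property. Every behavior, with arbitrary noise, is accepted
by $\mathcal A$ and satisfies
\[
O_t\le b_t+\rho+\eps+E_t\qquad\text{for all }t.
\]
Moreover, $x_t$ is within $\eps+E_t$ of a point $\bar x_t$ with
$(\bar x_t,u_t)\in Z_{q_t,c_t}$.
\item It reports, correctly, that no $W$-admissible and $W$-separated strategy
enforces both $\mathcal A$ and $O_t\le b_t+\rho$ on all $W$-behaviors.
\end{enumerate}
If $W=\{0\}$, then 2) excludes every admissible strategy, and in 1) the refined
controller needs only a table, computed within the same time, and $L$ pointers
into it.
\end{theorem}

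For fixed $L$, $\#D$ and $P$, the running time is polynomial in $\Sigma$, and
hence in $n$ and $m$. If $V=\{0\}$ and $\#C$, $\#D$ and $P$ are fixed, it is
$\Sigma^{O(1)}2^{2^{O(L)}}$, so that the degree of the polynomial does not
depend on the precision. By Lemma~\ref{l:iods}, the closed loop in 1) is pIODS
with offset $\rho+\eps$ with respect to both faults and noise.

\begin{proof}[Proof of Theorem~\ref{t:main}]
\emph{Computing the model.} The sets $F$ are convex, so we may replace $W$ by
$V$ in~\eqref{e:F}. Unfold this recursion for a plan of depth $L$. We introduce
a state variable for every word over $D\times V$ of length at most $L$, and an
input variable for every such word of length less than $L$. The cyber state,
the discrete control and the cost bound at each word are determined by
$(q,\tau)$. Thus $F(q,\tau)\ne\varnothing$ is equivalent to the feasibility of
a system of linear inequalities in at most $(L+1)(\#D\,\#V)^L(n+m)$ variables.
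Fixing the state at the empty word to $x_0$ tests whether
$x_0\in F(q,\tau)$. We solve these systems for all $(q,\tau)$ and obtain the
controls by enumerating the plans of depth $L+1$.

\emph{Monitoring the faults.} The monotonicity and the semigroup property of
$\mu$ give
\[
b_{t+1}=\max\{\gamma(I(q_{t+1})),\mu(b_t,1)\}.
\]
Put $\tilde b_t:=b_t$ if $b_t>\eps/2$, and $\tilde b_t:=0$ otherwise. Then
$\tilde b_t\le b_t\le\tilde b_t+\eps/2$, and $\tilde b_t$ is zero or an entry of
the table. Since $\mu(r,1)\le r$, the value $\tilde b_{t+1}$ can be read off
from $\tilde b_t$, $q_{t+1}$ and the table.

\emph{The game.} Form the product of $\hat S(L,W)$, this monitor and
$\mathcal A$. The controller wins a play if it never reaches a state without
controls, if $\mathcal A$ accepts, and if
\begin{equation}\label{e:win}
\ell_t\le\tilde b_t+\rho+\eps/2+\kappa\qquad\text{for all }t.
\end{equation}
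This is a parity game with a losing sink, and it can be solved within the
stated time.

Suppose that some $W$-admissible and $W$-separated strategy enforces
$\mathcal A$ and $O_t\le b_t+\rho$. For such a strategy $b_t$ depends only on
the faults. Theorem~\ref{t:complete} therefore gives a symbolic strategy with
the same discrete signals and $\ell_t\le b_t+\rho+\kappa$. It
satisfies~\eqref{e:win} and wins the game. Hence answer 2) is correct if no
initial state is winning.

Otherwise, we return a positional winning strategy of the product. Its
refinement from Theorem~\ref{t:sound} has the same discrete signals, so
$\mathcal A$ accepts. By the choice of $L$ we have
$\kappa\le\kappa/(1-\beta)\le\eps/4$. Together with~\eqref{e:win}, this gives
the bounds in 1).

\emph{The controller for $W=\{0\}$.} For every symbolic state, store one
solution of its linear system, which is a tree of states and inputs indexed by
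fault words. For the chosen initial state, store a solution that starts at
$x_0$. We represent the pairs $(x^k,u^k)$ in the proof of Lemma~\ref{l:avg} by
pointers to nodes of these trees. Initially all $L$ pointers are at the root of
the initial tree. The controller applies the average of the $L$ stored inputs.
After the fault $d$, pointer $1$ is discarded, and each pointer $k\ge2$ moves
to its $d$-child and becomes pointer $k-1$. Pointer $L$ is set to the root of
the tree of the new symbolic state. This is the update
$\bar x_{t+1}=\phi(0)$ of that proof.
\end{proof}

\section{Lower Bounds}

Two features of the preceding results call for an explanation:
\begin{center}
\emph{Are the double exponential and the restriction to separated strategies
necessary?}
\end{center}
Both are, already for plants that merely store their input. In this section
$|\cdot|$ is the maximum norm and $I=0$. A strategy \emph{has cost $r$} if
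$O_t\le r$ for all $t$ on all $W$-behaviors.

The bounds on model size should not depend on a particular simulation
relation. We therefore use only the following consequence of step-by-step
refinement.

\begin{definition}
Let $\goal\in Q$ be an absorbing state. A finite game with a set of target
states \emph{certifies $\goal$ at cost $r$} if
\begin{enumerate}
\item its controller can force a visit to a target;
\item whenever it can force a visit within $T$ steps, $S$ has a strategy of
cost $r$ that reaches $\goal$ within $T$ steps on all $W$-behaviors.
\end{enumerate}
\end{definition}

This covers every model that solves the reachability problem and is refined
one step at a time, for instance by an approximate or contractive alternating
simulation relation or by a feedback refinement relation~\cite{RWR17}.

\begin{theorem}\label{t:precision}
Consider the $0$-contractive polyhedral CPS with $f(x,u)=u$, $\Delta=1$,
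$\#C=3$ and $\#D=2$, and let $W=\{0\}$.
\begin{enumerate}
\item For every $0<\eps\le1/20$ there is such a system, with
$\#Q\le2^{1/\eps}$, in which an admissible strategy of cost $0$ reaches
$\goal$, while every game that certifies $\goal$ at cost $\eps$ has at least
$2^{2^{1/(4\eps)-6}}$ states.
\item No deterministic algorithm, given such a system and $\eps$, distinguishes
in time $\Sigma^{O(1)}2^{2^{o(1/\eps)}}$ the systems that have an admissible
strategy of cost $0$ from those that have no strategy of cost $\eps$.
\end{enumerate}
\end{theorem}

For these systems,~\eqref{e:size} and Theorem~\ref{t:main} give the matching
upper bounds $\#Q\,2^{2^{O(1/\eps)}}$ and $\Sigma^{O(1)}2^{2^{O(1/\eps)}}$.

\begin{theorem}\label{t:noise}
Consider the $0$-contractive polyhedral CPS with $f(x,u)=(u,0)$, $\Delta=2$,
$\#Q=6$, $\#C=4$ and $\#D=2$, and let $W=\{w\mid\|w\|_1\le1/8\}$.
\begin{enumerate}
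\item For every positive multiple $n$ of $12$ there is such a system of
dimension $n$ in which a $W$-admissible strategy of cost $9/256$ reaches
$\goal$, while every game that certifies $\goal$ at cost $10/256$ has at least
$2^{n/12}$ states.
\item It is EXPTIME-hard to distinguish the systems that have a $W$-admissible
strategy of cost $9/256$ from those that have no strategy of cost $10/256$.
\item The problem in 2) is solvable in polynomial time if both alternatives
refer to $W$-separated strategies.
\end{enumerate}
\end{theorem}

\subsection{Boolean games}

A \emph{Boolean game} $G$ consists of two formulas $\varphi_0$ and $\varphi_1$
in the variables $(z,y)\in\{0,1\}^N\times\{0,1\}^N$. Each is a conjunction of
$M$ clauses with three literals, where repetitions are allowed. A play starts
with $z^0=0$ and $a_0=0$. In move $i$ the player picks a position
$z^{i+1}\in\{0,1\}^N$, after which the opponent picks $a_{i+1}\in\{0,1\}$. The
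move is \emph{legal} if $\varphi_{a_i}(z^i,z^{i+1})$ is true. A position is
\emph{flagged} if its last bit is $1$.

A \emph{policy} chooses $z^{i+1}$ as a function of $a_1,\dots,a_i$. It is
\emph{legal} if all of its moves are legal. It is \emph{weakly legal} if move
$i$ is legal whenever none of $z^0,\dots,z^i$ is flagged. The proofs of the next
two lemmas are deferred to the appendix.

\begin{lemma}\label{l:boolean}
\leavevmode
\begin{enumerate}
\item Deciding whether a legal policy exists is EXPTIME-hard, even for games in
which no legal move leads to a flagged position.
\item For every $h\ge1$ there is a game with $N=2h$ and $M=8h$ that has a legal
policy, and in which $z^{2^h}$ is the first flagged position in every play of
every weakly legal policy.
\end{enumerate}
\end{lemma}

\subsection{Two encodings}

Convex constraints cannot force a stored vector to be Boolean. Instead, we let
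the environment audit it: the environment names a clause, and the controller
has to name a literal in it whose value is close to $1$. Let
$\lambda_{a,j,c}(z,y)$ be the $c$-th literal of the $j$-th clause of
$\varphi_a$, read as an affine function. It is a coordinate or one minus a
coordinate. In both encodings $x_0=0$, $D=\{0,1\}$ and
$u=(u^z,u^y)\in\R^N\times\R^N$. The state $\goal$ is absorbing and has cost
zero.

\smallskip
\noindent\textbf{Audit by faults.}
By repeating clauses we may assume that $M=2^k$, and we index the clauses by
$\{0,1\}^k$. The system $S_G$ has $x=(z,y)$, $f(x,u)=u$, $X=[0,1]^{2N}$ and
$Z_{q,c}=X\times X$. Its cyber states are $\goal$ and the pairs $(a,*)$ and
$(a,v)$, where $a\in\{0,1\}$ and $v$ is a binary word of length at most $k$.
Thus $\#Q=2^{k+2}+1$. The initial state is $(0,*)$, the controls are
$C=\{1,2,3\}$, and costs and transitions are as follows.
\[
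\begin{array}{l|l|l|l}
q&c&O_{q,c}(x,u)&\delta(q,c,d)\\\hline
(a,*)&1,2&|u^z-y|&(a,\nil)\\
(a,*)&3&|1-y_N|&\goal\\
(a,v),\ v\in D^{<k}&\text{any}&|u-x|&(a,vd)\\
(a,j),\ j\in D^{k}&\text{any}&\max\{|u-x|,\,1-\lambda_{a,j,c}(x)\}&(d,*)
\end{array}
\]
We use $W=\{0\}$ and the thresholds $r_0:=0$ and $r_1:=1/(4k+8)$.

\smallskip
\noindent\textbf{Audit by noise.}
Here the clauses are indexed by $1,\dots,M$. The system $S'_G$ has
$x=(z,y,p)\in\R^{2N+M}$, $f(x,u)=(u,0)$, $X=[-\frac12,\frac32]^{2N+M}$ and
$Z_{q,c}=X\times[0,1]^{2N}$. Its cyber states are $\goal$, the initial state
$\start$, and the pairs $(a,a')\in\{0,1\}^2$. The controls are $C=\{1,2,3,4\}$.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|l|l|l}
q&c&O_{q,c}(x,u)&\delta(q,c,d)\\\hline
\start&\text{any}&\frac14|u^z-y|&(0,d)\\
(a,a')&1,2,3&\max\big\{\frac14|u^z-y|,\ \max_j\big(\frac12p_j-\frac1{32}\lambda_{a,j,c}(z,y)\big)\big\}&(a',d)\\
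(a,a')&4&\frac14|1-z_N|&\goal
\end{array}
\]
We use $W=\{w\mid\|w\|_1\le1/8\}$, $r_0:=9/256$ and $r_1:=10/256$.

All these costs are nonnegative, are maxima of affine functions, and are
$1$-Lipschitz in $x$. On $Z_{q,c}$ they are at most $1$. Hence $S_G$ and $S'_G$
belong to the classes in Theorems~\ref{t:precision} and~\ref{t:noise},
respectively. Both can be constructed from $G$ in polynomial time.

\begin{lemma}\label{l:audit}
Let $S$ be $S_G$ or $S'_G$, with the corresponding $W$, $r_0$ and $r_1$.
\begin{enumerate}
\item Every legal policy yields a $W$-admissible strategy of cost $r_0$. This
strategy reaches $\goal$ if every play of the policy contains a flagged
position.
\item Every strategy of cost $r_1$ yields a weakly legal policy. If a play of
this policy begins with unflagged positions $z^0,\dots,z^i$, then some
$W$-behavior of the strategy has $q_i\ne\goal$.
\end{enumerate}
\end{lemma}

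\begin{proof}[Proof of Theorems~\ref{t:precision} and~\ref{t:noise}]
Let $G$ be the game from part 2) of Lemma~\ref{l:boolean}. By
Lemma~\ref{l:audit}, each encoding has an admissible strategy of cost $r_0$
that reaches $\goal$, and no strategy of cost $r_1$ forces $\goal$ in fewer
than $2^h$ steps. In a game with $s$ states, a target that can be forced can be
forced within $s-1$ steps, because the sets of states from which it can be
forced within $0,1,2,\dots$ steps grow strictly until they stabilize. Hence a
game that certifies $\goal$ at cost at most $r_1$ has more than $2^h$ states.

For part 1) of Theorem~\ref{t:precision}, use $S_G$ with
$k:=\lfloor1/(4\eps)\rfloor-2\ge3$ and $h:=2^{k-3}$. Then $M=2^k$,
$\eps\le r_1$, $\#Q\le2^{1/\eps}$ and $h\ge2^{1/(4\eps)-6}$. For part 1) of
Theorem~\ref{t:noise}, use $S'_G$, whose dimension is $2N+M=12h$.

Now let $G$ be a game as in part 1) of Lemma~\ref{l:boolean}. By induction on
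the moves, every weakly legal policy of $G$ is legal. By Lemma~\ref{l:audit},
there is an admissible strategy of cost $r_0$ if $G$ has a legal policy, and no
strategy of cost $r_1$ otherwise. For $S'_G$ this is part 2) of
Theorem~\ref{t:noise}. For $S_G$, it maps instances of length $s$ of any given
language in EXPTIME to instances with $\Sigma=s^{O(1)}$ and
$1/\eps=4k+8=O(\log s)$. An algorithm as in part 2) of
Theorem~\ref{t:precision} would decide the language in time
$s^{O(1)}2^{s^{o(1)}}=O(2^s)$. This contradicts~\cite{HS65}.

Finally, the set $W$ in Theorem~\ref{t:noise} has $2n$ vertices. Part 3)
follows from Theorem~\ref{t:main} with $\rho=9/256$, $\eps=1/256$ and an
automaton that accepts everything. Indeed, $L$ is then a constant, the refined
strategy is separated, and $E_t=0$ on $W$-behaviors.
\end{proof}

\section{A Robot Fleet Example}

We illustrate the scope of the results with a fleet version of the mobile robot
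in \cite[Section~7]{RT13}.

\smallskip
\noindent\textbf{The system description.}
The positions of $J$ planar robots form a vector $x\in\R^{2J}$ with
$x_{t+1}=0.8x_t+u_t+w_t$. The input lies in a rational polytope
$U\subseteq[-3,3]^{2J}$ that contains $0$. This polytope may couple the robots,
for example through a shared power supply, so they cannot be treated one at a
time. The commands travel over a common channel that never drops two packets in
a row, and a dropout forces $u=0$. The fleet follows a cycle of eight
waypoints. A cyber state consists of the state of the channel and the current
waypoint $i$, so that $\#Q=16$. We set $I=1$ during a dropout and $I=0$
otherwise.

A discrete control $c\in\{1,2\}$ selects one of two formations. The cost is the
distance, in the maximum norm, from $x$ to a rational reference
$x^{i,c}\in X:=[-15,15]^{2J}$. We require that each formation is held for a
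full lap infinitely often. With $x_0\in X$, with $Z_{q,c}=X\times\{0\}$ during a
dropout and with $Z_{q,c}=X\times U$ otherwise, this is a $0.8$-contractive
convex CPS with $\Delta=30$.

\smallskip
\noindent\textbf{The symbolic model.}
The grid used in~\cite{RT13} has $51$ points per axis, which would give
$16\cdot51^{2J}$ states for the fleet. For $W=\{0\}$, Theorem~\ref{t:main} uses
$L=\lceil600/\eps\rceil$ for every $J$. The number of robots affects only the
linear systems, whose number of variables is proportional to $J$. This value of
$L$ is far beyond what can be enumerated, so the advantage over the grid is
asymptotic.

\smallskip
\noindent\textbf{Controller refinement.}
Without noise, $X$ is invariant under all inputs in $U$. Hence every controller
that respects the input constraints is admissible, and a negative answer of the
algorithm rules out all of them. A positive answer gives a controller that
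reads only the dropouts, respects the input constraints exactly, meets the
liveness requirement, and guarantees
\[
O_t\le b_t+\rho+\eps+\sum_{s<t}0.8^{\,t-1-s}|w_s|
\]
for noise of any size.

\begin{thebibliography}{99}

\bibitem{CKS81}
A.~K. Chandra, D.~C. Kozen, and L.~J. Stockmeyer.
Alternation.
\emph{J. ACM}, 28(1):114--133, 1981.

\bibitem{DG25}
G.~Delimpaltadakis and G.~Gleizer.
An information theory of finite abstractions and their fundamental scalability
limits. arXiv:2512.03977, 2025.

\bibitem{FA18}
M.~Fiacchini and M.~Alamir.
Computing control invariant sets in high dimension is easy.
arXiv:1810.10372, 2018.

\bibitem{Gru02}
L.~Gr\"une.
Input-to-state dynamical stability and its Lyapunov function characterization.
\emph{IEEE Trans. Automat. Control}, 47(9):1499--1504, 2002.

\bibitem{HS65}
J.~Hartmanis and R.~E. Stearns.
On the computational complexity of algorithms.
\emph{Trans. Amer. Math. Soc.}, 117:285--306, 1965.

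\bibitem{KL23}
V.~Kurtz and H.~Lin.
Temporal logic motion planning with convex optimization via graphs of convex
sets. arXiv:2301.07773, 2023.

\bibitem{LGG13}
E.~Le~Corronc, A.~Girard, and G.~Goessler.
Mode sequences as symbolic states in abstractions of incrementally stable
switched systems. In \emph{Proc. IEEE CDC}, 2013.

\bibitem{LLWA12}
M.~Lin, Z.~Liu, A.~Wierman, and L.~L.~H. Andrew.
Online algorithms for geographical load balancing.
In \emph{Proc. International Green Computing Conference}, 2012.

\bibitem{Liu17}
J.~Liu.
Robust abstractions for control synthesis: completeness via robustness for
linear-time properties. In \emph{Proc. HSCC}, 2017. See also arXiv:1803.01387.

\bibitem{MR99}
T.~Moor and J.~Raisch.
Supervisory control of hybrid systems within a behavioural framework.
\emph{Systems Control Lett.}, 38(3):157--166, 1999.

\bibitem{NO17}
P.~Nilsson and N.~Ozay.
Control synthesis for permutation-symmetric high-dimensional systems with
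counting constraints. arXiv:1706.07863, 2017.

\bibitem{PAOO25}
R.~Padmanabhan, A.~Aspeel, N.~Ozay, and M.~Ornik.
Mode-prefix-based control of switched linear systems with applications to fault
tolerance. arXiv:2505.13105, 2025.

\bibitem{PGT08}
G.~Pola, A.~Girard, and P.~Tabuada.
Approximately bisimilar symbolic models for nonlinear control systems.
\emph{Automatica}, 44(10):2508--2516, 2008.

\bibitem{PT09}
G.~Pola and P.~Tabuada.
Symbolic models for nonlinear control systems: alternating approximate
bisimulations. \emph{SIAM J. Control Optim.}, 48(2):719--733, 2009.

\bibitem{RWR17}
G.~Reissig, A.~Weber, and M.~Rungger.
Feedback refinement relations for the synthesis of symbolic controllers.
\emph{IEEE Trans. Automat. Control}, 62(4):1781--1796, 2017.

\bibitem{RT13}
M.~Rungger and P.~Tabuada.
A notion of robustness for cyber-physical systems.
\emph{IEEE Trans. Automat. Control}, 61(8):2108--2123, 2016.
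Numbering refers to the arXiv version of October 2013.

\bibitem{RT17}
M.~Rungger and P.~Tabuada.
Computing robust controlled invariant sets of linear systems.
arXiv:1601.00416, 2016.

\bibitem{STR15}
A.-K. Schmuck, P.~Tabuada, and J.~Raisch.
Comparing asynchronous $l$-complete approximations and quotient based
abstractions. In \emph{Proc. IEEE CDC}, 2015.

\bibitem{Sch86}
A.~Schrijver.
\emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem{SM98}
P.~O.~M. Scokaert and D.~Q. Mayne.
Min-max feedback model predictive control for constrained linear systems.
\emph{IEEE Trans. Automat. Control}, 43(8):1136--1142, 1998.

\bibitem{SC79}
L.~J. Stockmeyer and A.~K. Chandra.
Provably difficult combinatorial games.
\emph{SIAM J. Comput.}, 8(2):151--174, 1979.

\bibitem{TCRM14}
P.~Tabuada, S.~Y. Caliskan, M.~Rungger, and R.~Majumdar.
Towards robustness for cyber-physical systems.
\emph{IEEE Trans. Automat. Control}, 59(12):3151--3163, 2014.

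\bibitem{ZAG15}
M.~Zamani, A.~Abate, and A.~Girard.
Symbolic models for stochastic switched systems: a discretization and a
discretization-free approach. \emph{Automatica}, 55:183--196, 2015.

\bibitem{ZZC21}
B.~Zhong, M.~Zamani, and M.~Caccamo.
Formal synthesis of controllers for uncertain linear systems against
$\omega$-regular properties: a set-based approach. arXiv:2111.08734, 2021.

\bibitem{Zie98}
W.~Zielonka.
Infinite games on finitely coloured graphs with applications to automata on
infinite trees. \emph{Theoret. Comput. Sci.}, 200:135--183, 1998.

\end{thebibliography}

\appendix
\section{Proofs of the Lemmas}

\begin{proof}[Proof of Lemma~\ref{l:iods}]
Fix $\alpha$ with $\beta<\alpha<1$. Since $|w|_W\le|w|$ and
$\sum_{k\ge1}\beta^{k-1}\alpha^{-k}=1/(\alpha-\beta)$, we have
\[
E_t\le\frac1{\alpha-\beta}\max_{0\le s\le t}\alpha^{t-s}|w_s|.
\]
The function $g(r):=\max\{2\mu(r/2,1),\alpha r\}$ belongs to $\mathcal K$ and
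satisfies $g(r)<r$ for $r>0$. Its iterates therefore define a function
$\mu^*(r,t):=g^t(r)$ in $\mathcal{KLD}$. By induction on $t$,
$\mu^*(2r,t)\ge2\mu(r,t)$ and $\mu^*(r,t)\ge\alpha^tr$. Put
$\gamma^*(r):=2\max\{\gamma(r),r/(\alpha-\beta)\}$. The claim now follows from
$b_t+E_t\le\max\{2b_t,2E_t\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:boolean}]
1) Take an alternating machine that runs in polynomial space, together with an
input word. We may assume that all computations halt, that every non-halting
configuration has two successors, and that the initial configuration is
existential. Encode configurations by polynomially many bits. After adding the
code of the initial configuration modulo $2$, that configuration has code zero.

Given the bit $a$, we allow the following moves: from an existential
configuration to either successor, from a universal configuration to its $a$-th
successor, and from an accepting configuration to itself. No move leaves a
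rejecting configuration. A circuit of polynomial size tests this relation. We
turn it into clauses with three literals by introducing one variable for each
gate. These variables are appended to $y$, and their counterparts in $z$ are not
used. Finally, we append a last bit and the clause $\neg y_N$. A legal policy
exists if and only if the machine accepts.

2) Let $\varphi_0=\varphi_1$ express $y_1=\neg z_1$, $y_{h+1}=z_1$ and
\[
y_i=z_i\oplus y_{h+i-1},\qquad y_{h+i}=z_i\wedge y_{h+i-1},\qquad 2\le i\le h.
\]
This takes $4+7(h-1)\le8h$ clauses. From every position there is exactly one
legal move. It increments the number in the first $h$ bits modulo $2^h$, and it
sets the last bit exactly when this counter overflows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:audit} for $S_G$]
Round $i$ consists of the $k+2$ steps that begin at time $t_i:=i(k+2)$. Unless
$\goal$ is entered, a round has one step at $(a_i,*)$, then $k$ steps whose
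faults spell a clause $j$, and one step at $(a_i,j)$ whose fault is $a_{i+1}$.

1) At time $t_i$ we have $y=z^i$. If $z^i$ is flagged, choose $c=3$ and use
$u=0$ from then on. Otherwise choose $c=1$ and $u=(z^i,z^{i+1})$, and use $u=x$
for the rest of the round. At $(a_i,j)$ choose a true literal of clause $j$. All
costs are zero.

2) Given $a_1,a_2,\dots$, consider the noise-free \emph{reference behavior} in
which the last fault of round $i$ is $a_{i+1}$ and all other faults are $0$.
Write $u_{t_i}=(\tilde z^i,\tilde y^{i+1})$ and $\tilde y^0:=0$. Let $z^i$ be
the rounding of $\tilde y^i$, where a coordinate becomes $1$ exactly if it
exceeds $1/2$. This defines a policy, because $u_{t_i}$ depends only on
$a_1,\dots,a_i$. A literal whose value at $(\tilde y^i,\tilde y^{i+1})$ exceeds
$1/2$ is true at $(z^i,z^{i+1})$.

Suppose that $z^0,\dots,z^i$ are unflagged. We show by induction on $i$ that the
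reference behavior does not enter $\goal$ in round $i$ and that move $i$ is
legal. By the induction hypothesis, the cyber state at time $t_i$ is $(a_i,*)$.
The component $y$ is then within $(k+1)r_1$ of $\tilde y^i$. This is trivial for
$i=0$, and otherwise each of the last $k+1$ steps has moved the state by at most
$r_1$. The choice $c=3$ would give $\tilde y^i_N\ge1-(k+2)r_1>1/2$, so that $z^i$
would be flagged. Hence the round is played, and
\[
|\tilde z^i-\tilde y^i|\le(k+2)r_1 .
\]
Fix a clause $j$ and change the $k$ middle faults of the round so that they spell
$j$. This does not affect $u_{t_i}$. At $(a_i,j)$ the state is within $kr_1$ of
$(\tilde z^i,\tilde y^{i+1})$, and the chosen literal has value at least $1-r_1$
there. Its value at $(\tilde y^i,\tilde y^{i+1})$ is therefore at least
$1-(2k+3)r_1>1/2$. So every clause of $\varphi_{a_i}$ holds at $(z^i,z^{i+1})$,
which completes the induction. Since $t_i\ge i$ and $\goal$ is absorbing, the
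reference behavior has $q_i\ne\goal$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:audit} for $S'_G$]
We identify $a_{t+1}$ with $d_t$. Unless $\goal$ has been entered, the cyber
state at time $t\ge1$ is $(a_{t-1},a_t)$.

1) Apply $u_t=(z^t,z^{t+1})$ at all times. The cost at time $0$ is zero. For
$t\ge1$ the state is $x_t=(z^{t-1},z^t,0)+w_{t-1}\in X$. If $z^{t-1}$ is flagged,
choose $c=4$, which costs at most $1/32=8/256$. Otherwise, let $j$ maximize $p_j$
and choose a literal of clause $j$ that is true at $(z^{t-1},z^t)$. We have
$\frac14|u^z-y|\le8/256$. The term of clause $j$ is at most
\[
\tfrac12\cdot\tfrac18-\tfrac1{32}\cdot\tfrac78=\tfrac9{256}.
\]
Every other clause $j'$ has $p_{j'}\le1/16$, because $\|w_{t-1}\|_1\le1/8$. Its
term is at most
\[
\tfrac12\cdot\tfrac1{16}+\tfrac1{32}\cdot\tfrac18=\tfrac9{256}.
\]

2) Given $a_1,a_2,\dots$, take the noise-free behavior with these faults as the
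reference. Write $u_i=(\tilde z^i,\tilde y^{i+1})$ and $\tilde y^0:=0$, and let
$z^i$ be the rounding of $\tilde y^i$. As before, this defines a policy.

Suppose that $z^0,\dots,z^i$ are unflagged. We show by induction on $i$ that
$c_{i+1}\ne4$ on the reference behavior and that move $i$ is legal. By the
induction hypothesis, $c_t\ne4$ for $1\le t\le i$. Hence
$q_{i+1}=(a_i,a_{i+1})$, and the cost at time $i$ gives
\[
|\tilde z^i-\tilde y^i|\le4r_1=5/32 .
\]
Now let $w_i$ be either zero or the vector with entry $1/8$ at the coordinate
$p_j$ and zeros elsewhere. This choice affects neither $q_{i+1}$ nor the first
$2N$ coordinates of $x_{i+1}$, which are $(\tilde z^i,\tilde y^{i+1})$. In each
case, $c_{i+1}=4$ would give $\tilde z^i_N\ge27/32$ and hence
$\tilde y^i_N\ge22/32$, so that $z^i$ would be flagged. Thus $c:=c_{i+1}\le3$.
For the noise that points to clause $j$, the cost at time $i+1$ yields
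\[
\tfrac1{16}-\tfrac1{32}\lambda_{a_i,j,c}(\tilde z^i,\tilde y^{i+1})\le\tfrac{10}{256}.
\]
So this literal has value at least $3/4$ at $(\tilde z^i,\tilde y^{i+1})$, and at
least $3/4-5/32>1/2$ at $(\tilde y^i,\tilde y^{i+1})$. As $j$ is arbitrary, move
$i$ is legal. This completes the induction, and the reference behavior has
$q_i\ne\goal$.
\end{proof}

\end{document}
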